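# The Stahel–Donoho Estimator When the Dimension Grows With the Sample Size

Claude

*Autonomous unpublished manuscript*

The Stahel–Donoho estimator of location and scatter is known to be $\sqrt n$-consistent and asymptotically normal when the dimension $p$ is fixed. Here $p$ may grow with $n$. We first give finite-sample error bounds, explicit in $p$, that need neither moments nor symmetry and that contain the consistency theorem of Maronna and Yohai. We then treat scale mixtures of normal distributions with $\limsup p/n<1/2$; for $p>n/2$ the estimator does not exist. In this part the outlyingness is based on the median and MAD, and the weights are positive, satisfy the usual Lipschitz and decay conditions, and have a scale constant of order $\sqrt p$. The standardized entries of the location vector and of the shape matrix are $\sqrt n$-consistent, and their studentized versions are asymptotically normal if $p\to\infty$. For normal data and $p\to\infty$, the entries of the estimator are fully efficient. For Student data with Huber or rational weights, the diagonal entries of the scatter matrix are $\sqrt n$-consistent if and only if $p=O(n^{1/4})$; when $p^4/n\to\infty$ their error has exact order $(p/n)^{2/3}$.

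KEY WORDS: Cube root asymptotics; High dimension; Multivariate location and scatter; Projection depth.

## 1. INTRODUCTION

Stahel (1981) and Donoho (1982) proposed to downweight each observation according to how extreme it can be made to look in a one-dimensional projection. The resulting estimator is affine equivariant, and its breakdown point does not deteriorate with the dimension when the sample is large. It is therefore natural to ask how accurate it is when the dimension is large too.

Let $\mathbf X=\{\mathbf x_1,\dots,\mathbf x_n\}$ be an iid sample from a distribution $F$ on $\Re^p$, and let $S_p$ be the unit sphere. Take equivariant univariate functionals $\mu$ of location and $\sigma$ of scale. Write $\mu_{n\mathbf a},\sigma_{n\mathbf a}$ for their values at the projected sample $\mathbf a'\mathbf X$, and $\mu_{\mathbf a},\sigma_{\mathbf a}$ for their values at the distribution of $\mathbf a'\mathbf x$. The outlyingness of a point $\mathbf y$ is

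$$r(\mathbf y,\mathbf X)=\sup_{\mathbf a\in S_p}|\mathbf a'\mathbf y-\mu_{n\mathbf a}|/\sigma_{n\mathbf a}.\tag{1}$$

With $r_i=r(\mathbf x_i,\mathbf X)$ and $w_i=w(r_i)$, the Stahel–Donoho estimator (SDE) is

$$\mathbf t_n=\frac{\sum w_i\mathbf x_i}{\sum w_i},\qquad \mathbf V_n=\frac{\sum w_i(\mathbf x_i-\mathbf t_n)(\mathbf x_i-\mathbf t_n)'}{\sum w_i}.\tag{2}$$

Replacing the sample by $F$ defines $r(\mathbf y,F)$, $\mathbf t$, and $\mathbf V$.

We write $w(r)=w_0(r/c)$, where $c$ is a scale constant, and put $h(v)=(1+v)^{-2}$ and $w_0(\infty)=h(\infty)=0$. Throughout, we assume that for some $L\ge1$ and all $v,v'\ge0$,

$$0\le w_0(v)\le Lh(v),\qquad |w_0(v)-w_0(v')|\le \frac{L|v-v'|}{(1+\min(v,v'))^3}.\tag{3}$$

These are the boundedness and Lipschitz conditions of Maronna and Yohai (1995), henceforth MY. They hold for the Huber weights $\min(1,v^{-q})$ and the rational weights $1/(1+v^q)$ with $q\ge2$. MY recommended Huber weights with $q=2$ and $c^2$ a fixed quantile of $\chi^2_p$, so that $c$ is of order $\sqrt p$.

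Theorem 1 of MY states that $(\mathbf t_n,\mathbf V_n)-(\mathbf t,\mathbf V)=O_P(n^{-1/2})$. Asymptotic normality was proved by Zuo, Cui, and He (2004) for $\mathbf t_n$ and by Zuo and Cui (2005) for $\mathbf V_n$, and Zuo (2006) treated trimmed means. All these results keep $p$ fixed. The efficiencies tabulated by Zuo and Cui approach 1 as $p$ increases, but they are computed by letting $n\to\infty$ first.

Bounds that are explicit in $p$ were obtained by Depersin and Lecué (2023) and by Ramsay and Spicker (2023). They concern a different estimator, the point of least outlyingness, and its variants. We know of no error bound or limit law for (2) with growing $p$.

The fixed-dimension proofs use the fact that all projections of the sample are close to those of $F$. This fails when $p$ is proportional to $n$ (Diaconis and Freedman 1984; Bickel, Kur, and Nadler 2018; Montanari and Zhou 2022). We show that for normal scale mixtures the $r_i$ are then not even consistent. However, they are inflated by a nearly common factor, which does no harm to the estimation of location and shape.

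Section 2 gives the finite-sample bounds for general $F$. Section 3 contains the main results, which determine for normal scale mixtures how far $\sqrt n$-consistency extends. Section 4 summarizes the results and their limits. The proofs are in Appendixes A and B.

## 2. FINITE-SAMPLE BOUNDS

We denote the Euclidean and operator norms by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. In this section we assume that $c\ge1$ and that $\sigma_{\mathbf a}>0$ for all $\mathbf a\in S_p$. For $u\ge1$, put

$$\Delta_n=\sup_{\mathbf a\in S_p}\frac{\max(|\mu_{n\mathbf a}-\mu_{\mathbf a}|,|\sigma_{n\mathbf a}-\sigma_{\mathbf a}|)}{\sigma_{\mathbf a}},\qquad \varepsilon=c\sqrt{\frac{u+\log p}{n}}.\tag{4}$$

**Theorem 1.** Assume that $Ew(r(\mathbf x,F))\ge1/L$. Let $\mathbf W$ be a symmetric matrix such that for all $\mathbf a\in S_p$,

$$\mathbf a'\mathbf W\mathbf a\ge\max\big\{\sigma_{\mathbf a}^2,\ E\,h(r(\mathbf x,F)/c)\,(\mathbf a'(\mathbf x-\mathbf t))^2\big\}.\tag{5}$$

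There is a constant $C$, depending only on $L$, with the following property. For each $u\ge1$, outside an event of probability at most $e^{-u}$, the inequality $\Delta_n+\varepsilon\le1/C$ implies

$$\|\mathbf W^{-1/2}(\mathbf t_n-\mathbf t)\|\le C\Big(\Delta_n+\sqrt{\frac{p+u}n}\Big),\qquad \|\mathbf W^{-1/2}(\mathbf V_n-\mathbf V)\mathbf W^{-1/2}\|\le C(\Delta_n+\varepsilon).\tag{6}$$

For the median and the median absolute deviation (MAD), the bounds can be stated in terms of $\mathbf V$ alone. Medians are always taken as midpoints.

**Theorem 2.** Let $\mu$ and $\sigma$ be the median and MAD, and put $y_{\mathbf a}=(\mathbf a'\mathbf x-\mu_{\mathbf a})/\sigma_{\mathbf a}$. Assume that for some $\beta>0$, all $\mathbf a\in S_p$, and all $v\in(0,\beta]$,

$$\max\{P(y_{\mathbf a}\ge v),\,P(y_{\mathbf a}\le-v),\,P(|y_{\mathbf a}|\ge1+v),\,P(|y_{\mathbf a}|\le1-v)\}\le\tfrac12-\beta v.\tag{7}$$

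Then the following hold, with $C$ depending only on $L$ and $\beta$.

(a) If $n\ge C(p+u)$, then $\Delta_n\le C\sqrt{(p+u)/n}$ with probability at least $1-e^{-u}$.

(b) Assume also that $w_0\ge h/L$, that $P(r(\mathbf x,F)\le c)\ge3/4$, and that $\varepsilon\le1/C$. Then with probability at least $1-e^{-u}$,

$$\|\mathbf V^{-1/2}(\mathbf t_n-\mathbf t)\|\le C\sqrt{\frac{p+u}n},\qquad \|\mathbf V^{-1/2}\mathbf V_n\mathbf V^{-1/2}-\mathbf I\|\le C\varepsilon.\tag{8}$$

*Remarks.*

1. For fixed $F$, conditions (13)–(17) of MY imply that $\Delta_n=O_P(n^{-1/2})$ and that a multiple of $\mathbf I$ satisfies (5). Hence Theorem 1 contains their Theorem 1.

2. Condition (7) is a scale-free form of their conditions (20)–(21). Part (a) is a standard consequence of empirical process theory, and Depersin and Lecué (2023) gave bounds of this kind. The condition $w_0\ge h/L$ holds for Huber and rational weights with $q=2$.

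3. The location bound in (8) has the order attained by the sample mean for normal data.

4. When $c$ is of order $\sqrt p$, the scatter bound is of order $\sqrt{p\log p/n}$, and the logarithm cannot be removed in general. Let $F$ give mass .9 to $\mathcal N_p(\mathbf 0,\mathbf I)$ and spread mass .1 evenly over the points $\pm\sqrt p\,\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. Take $c=4\sqrt p$ and $n=p^2\to\infty$. Then $1/2\le\sigma_{\mathbf a}\le2$, and Theorem 2(b) applies with fixed constants. By (A.4) below, replacing the $w_i$ by the population weights changes $\mathbf V_n$ by $O_P(\sqrt{p/n})$. The largest number of observations on one axis exceeds the mean count per axis by an amount of order $\sqrt{n\log p/p}$ (Raab and Steger 1998). This raises the corresponding diagonal entry by an amount of order $\sqrt{p\log p/n}$, whereas the normal component contributes only $O_P(\sqrt{\log p/n})$.

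## 3. ASYMPTOTIC BEHAVIOR IN HIGH DIMENSION

### 3.1 Assumptions

Put $\gamma=p/n$. Throughout this section we assume the following.

- **A1.** $\mathbf x=\mathbf t_0+s\boldsymbol\Sigma^{1/2}\mathbf z$, where $\boldsymbol\Sigma$ is positive definite, $\mathbf z\sim\mathcal N_p(\mathbf 0,\mathbf I)$, and $s>0$ is independent of $\mathbf z$ with a fixed but arbitrary distribution.
- **A2.** $\mu$ and $\sigma$ are the median and MAD, $w_0$ is a fixed positive function satisfying (3), and $\sqrt p/L\le c\le L\sqrt p$.
- **A3.** $p=p_n\ge2$, and $\limsup_{n\to\infty}\gamma<1/2$.

A1 covers the normal, Cauchy, and all other Student distributions. By equivariance we take $\mathbf t_0=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf I$, and we normalize $s$ so that $\sigma_{\mathbf a}=1$ on $S_p$. Then $r(\mathbf y,F)=\|\mathbf y\|$, $\mathbf t=\mathbf 0$, and $\mathbf V=\nu\mathbf I$, where $\nu$ stays bounded away from 0 and $\infty$.

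The constant $1/2$ in A3 cannot be increased. If $p>n/2$ and $n\ge3$, then almost surely, for each $i$, some hyperplane contains more than half of the sample but not $\mathbf x_i$. The MAD vanishes in the direction normal to it. Thus every $r_i$ is infinite, and (2) is undefined.

We write $Y_n\asymp_Pb_n$ if $P(Y_n>0)\to1$ and both $Y_n/b_n$ and $b_n/Y_n$ are $O_P(1)$.

### 3.2 The Outlyingness

Define

$$N(\mathbf y)=\sup_{\mathbf a\in S_p}\frac{\mathbf a'\mathbf y}{\sigma_{n\mathbf a}},\qquad M_n=\int_{S_p}N(\mathbf u)\,d\mathbf u,\tag{9}$$

where $d\mathbf u$ is the uniform probability on $S_p$. The departure of the $r_i$ from $M_n\|\mathbf x_i\|$ is measured by

$$\delta_i=\frac{|r_i-M_n\|\mathbf x_i\||}{\sqrt p+\|\mathbf x_i\|},\qquad d_n=\Big(\frac1n\sum_i\delta_i^2\Big)^{1/2}.\tag{10}$$

**Theorem 3.** Under A1–A3, both $M_n-1$ and $d_n$ are $O_P(n^{-1/2}+\gamma^{2/3})$. If $p^4/n\to\infty$, then

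$$M_n-1\asymp_P\gamma^{2/3}\qquad\text{and}\qquad d_n=o_P(\gamma^{2/3}).$$

### 3.3 Location and Shape

Call $\nu_n=\operatorname{tr}\mathbf V_n/p$ the *size* and $\mathbf S_n=\mathbf V_n/\nu_n$ the *shape* of $\mathbf V_n$. Define the affine invariant statistics

$$\tau_1^2=\frac{n\sum w_i^2r_i^2}{\sum w_i\,\sum w_ir_i^2},\qquad \tau_2^2=\frac{n\sum w_i^2r_i^4}{(\sum w_ir_i^2)^2}.\tag{11}$$

In what follows, $\mathbf a$ and $\mathbf b$ are nonrandom unit vectors that may depend on $n$.

**Theorem 4 ($\sqrt n$-consistency for $p$ up to $n/2$).** Assume A1–A3.

(a) $\|\mathbf t_n\|$ and $\|\mathbf V_n-\mathbf V\|$ are $O_P(\sqrt{p/n})$.

(b) $\mathbf a'\mathbf t_n$ and $\mathbf a'(\mathbf S_n-\mathbf I)\mathbf b$ are $O_P(n^{-1/2})$.

(c) If $p\to\infty$, then each of

$$\frac{\sqrt n\,\mathbf a'\mathbf t_n}{\tau_1\sqrt{\mathbf a'\mathbf V_n\mathbf a}}\qquad\text{and}\qquad\frac{\sqrt n\,\mathbf a'(\mathbf S_n-\mathbf I)\mathbf b}{\tau_2\sqrt{1+(\mathbf a'\mathbf b)^2}}\tag{12}$$

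converges in law to $\mathcal N(0,1)$.

The first statement in (c) yields confidence intervals for $\mathbf a'\mathbf t_0$ that require no knowledge of $\boldsymbol\Sigma$ or of the distribution of $s$.

### 3.4 Size

**Theorem 5.** Assume A1–A3.

(a) $\nu_n-\nu=O_P(n^{-1/2}+\gamma^{2/3})$.

(b) Suppose that $s$ gives positive probability to every open subinterval of $(0,\infty)$, and that $\log w_0(e^y)$ is concave in $y$. If $p^4/n\to\infty$, then $\nu-\nu_n\asymp_P\gamma^{2/3}$. Consequently,

$$\mathbf a'(\mathbf V_n-\mathbf V)\mathbf a=O_P(n^{-1/2})\quad\text{if and only if}\quad p=O(n^{1/4}).$$

(c) Suppose that $s$ is constant, so that $F$ is normal. Then $\nu_n-\nu=O_P(n^{-1/2})$. If $p\to\infty$, then each of

$$\frac{\sqrt n\,\mathbf a'\mathbf t_n}{s}\qquad\text{and}\qquad\frac{\sqrt n\,\mathbf a'(\mathbf V_n/\nu-\mathbf I)\mathbf b}{\sqrt{1+(\mathbf a'\mathbf b)^2}}$$

converges in law to $\mathcal N(0,1)$.

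The conditions in (b) hold for every Student distribution with Huber or rational weights. The limits in (c) are those of the sample mean and of the sample covariance matrix divided by $s^2$.

### 3.5 Discussion

The exponent $2/3$ has a simple explanation. Turning $\mathbf a$ through an angle $\theta$ away from $\mathbf y$ lowers the numerator of (1) by a fraction of order $\theta^2$. Among such directions there is one that lowers the MAD by about $\sqrt{\gamma\theta}$. The two effects balance at $\theta=\gamma^{1/3}$. This is the cube root mechanism of Kim and Pollard (1990), here with its dependence on $p$. Appendix B makes it rigorous.

Two other borrowed ideas are needed when $p$ is proportional to $n$. One is the concentration of a norm on the sphere (Milman and Schechtman 1986). The other is to show that one additional observation hardly affects an optimization over directions, in the spirit of work on the perceptron (Talagrand 1999). Finally, we pass from norms to limit laws by rotational invariance, as El Karoui, Bean, Bickel, Lim, and Yu (2013) did in regression.

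## 4. CONCLUSIONS

For general distributions, the SDE satisfies finite-sample bounds whose dependence on $p$ cannot be improved in order when $c$ is of order $\sqrt p$. For normal scale mixtures, its location and shape are entrywise $\sqrt n$-consistent for $p/n$ up to any constant below $1/2$. Its size is more fragile: for Student data and the usual weights, it loses $\sqrt n$-consistency once $p$ outgrows $n^{1/4}$.

The results of Section 3 concern the exact supremum in (1) and samples from model A1. They do not cover subsampling approximations or asymmetric contamination. We have found the order of $M_n-1$, but not its constant.

## APPENDIX A: PROOFS OF THE THEOREMS

The letter $C$ denotes positive constants that may change from line to line. For Theorems 3–5 they may depend on $w_0$, on $L$, on the distribution of $s$, and on the limit of $\gamma$, but not on $n$. We write $P_n$ for the empirical measure and "ave" for an average over $i$. We use three known results.

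**(T1)** Consider the sets $A\setminus B$, where $A$ and $B$ have the form $\{\mathbf x:\mathbf a'\mathbf x\in I\}$ with $I$ an interval, possibly empty or unbounded. This class has Vapnik–Chervonenkis dimension at most $Cp$. Hence, for $u\ge1$, each of the following holds with probability at least $1-e^{-u}$, simultaneously for all sets $D$ in the class (Boucheron, Bousquet, and Lugosi 2005, secs. 3 and 5):

$$|P_nD-PD|\le C\sqrt{(p+u)/n},\tag{A.1}$$

$$|P_nD-PD|\le C(\sqrt{\ell_uPD}+\ell_u),\qquad \ell_u=\{p\log(n/p)+u\}/n.\tag{A.2}$$

The second is used only for $p\le n/2$.

**(T2)** Let $\mathbf Y_i$ be iid and centered, with $\|\mathbf Y_i\|\le B$. The following bounds hold with probability at least $1-e^{-u}$.

- For symmetric $m\times m$ matrices with $\|E\mathbf Y^2\|\le\omega$, we have $\|\operatorname{ave}\mathbf Y_i\|\le C\{\sqrt{\omega(u+\log m)/n}+B(u+\log m)/n\}$ (Tropp 2012).
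- For vectors in $\Re^p$ with $\|E\mathbf Y\mathbf Y'\|\le\omega$, we have $\|\operatorname{ave}\mathbf Y_i\|\le C\{\sqrt{\omega(p+u)/n}+Bu/n\}$ (Bousquet 2002).

**(T3)** If the $\mathbf y_i$ are iid and spherical with $\|\mathbf y_i\|\le C\sqrt p$, and $p\le n$, then $\|\operatorname{ave}\mathbf y_i\mathbf y_i'-E\mathbf y\mathbf y'\|=O_P(\sqrt\gamma)$. Also, an $n\times p$ standard normal matrix has norm at most $\sqrt n+\sqrt p+O_P(1)$ (Vershynin 2012).

We also use the following consequence of (3). If $(1+v)/(1+v')$ is bounded away from 0 and $\infty$, then

$$|w_0(v)-w_0(v')|\le Ch(v)|v-v'|/(1+v).\tag{A.3}$$

### Proof of Theorem 1

By equivariance, let $\mathbf W=\mathbf I$ and $\mathbf t=\mathbf 0$. Write $r$, $w^0$, and $h^0$ for $r(\mathbf x,F)$, $w_0(r/c)$, and $h(r/c)$, with a subscript $i$ on the last two when $\mathbf x=\mathbf x_i$.

For $\mathbf a\in S_p$ we have $\sigma_{\mathbf a}\le1$, and hence $|\mathbf a'\mathbf x-\mu_{\mathbf a}|\le r$. Because $Ew^0\mathbf x=\mathbf 0$,

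$$|\mu_{\mathbf a}|\le E(w^0r)/Ew^0\le L^2c.$$

Thus $\|\mathbf x\|\le r+L^2c$. For $\mathbf y=(1,\mathbf x')'$, this and (5) give $h^0\|\mathbf y\|^2\le Cc^2$ and $\|Eh^0\mathbf y\mathbf y'\|\le2$.

Suppose that $\varepsilon\le1$. By (T2), with probability at least $1-e^{-u}$,

$$\|\operatorname{ave}h_i^0\mathbf y_i\mathbf y_i'\|\le C,\qquad \|\operatorname{ave}w_i^0\mathbf y_i\mathbf y_i'-Ew^0\mathbf y\mathbf y'\|\le C\varepsilon,\qquad \|\operatorname{ave}w_i^0\mathbf x_i\|\le C\sqrt{(p+u)/n}.$$

In the last bound we used $cu/n\le\sqrt{u/n}$.

If $\Delta_n\le1/4$, then (1) gives $|r(\mathbf x,\mathbf X)-r|\le\frac43\Delta_n(1+r)$, and the two outlyingness values are infinite together. Since $c\ge1$, (A.3) yields $|w_i-w_i^0|\le C\Delta_nh_i^0$. Therefore

$$\|\operatorname{ave}(w_i-w_i^0)\mathbf y_i\mathbf y_i'\|\le C\Delta_n\|\operatorname{ave}h_i^0\mathbf y_i\mathbf y_i'\|\le C\Delta_n.\tag{A.4}$$

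The blocks of $\operatorname{ave}w_i\mathbf y_i\mathbf y_i'$ are $\bar w=\operatorname{ave}w_i$, $\bar w\mathbf t_n$, and $\bar w(\mathbf V_n+\mathbf t_n\mathbf t_n')$. Those of $Ew^0\mathbf y\mathbf y'$ are $Ew^0$, $\mathbf 0$, and $(Ew^0)\mathbf V$, with $\|\mathbf V\|\le L^2$. When $\Delta_n+\varepsilon$ is small, we obtain $\bar w\ge1/(2L)$, then $\|\mathbf t_n\|\le C(\Delta_n+\varepsilon)$, and then the scatter bound. The location bound follows from (A.4) and the bound on $\operatorname{ave}w_i^0\mathbf x_i$. ∎

### Proof of Theorem 2

(a) Suppose that $|P_nD-PD|<\beta v$ for all sets $D$ in (T1), with $v\le\beta$. Then each event in (7) contains fewer than half of the observations. So the sample median of $y_{\mathbf a}$ is within $v$ of 0, and that of $|y_{\mathbf a}|$ is within $v$ of 1. The sample MAD of $y_{\mathbf a}$ is therefore within $2v$ of 1, and $\Delta_n\le2v$. Now apply (A.1).

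(b) We have $Ew^0\ge3/(16L)$. A closed interval of probability greater than $1/2$ contains the median, and so its length is at least the MAD. It follows that $P(|\mathbf a'(\mathbf x-\mathbf t)|\ge\sigma_{\mathbf a}/2)\ge1/2$. Intersecting this event with $\{r\le c\}$ gives

$$L^2\mathbf a'\mathbf V\mathbf a\ge Eh^0(\mathbf a'(\mathbf x-\mathbf t))^2\ge\sigma_{\mathbf a}^2/64.$$

Thus $\mathbf W=64L^2\mathbf V$ satisfies (5). In the coordinates of the previous proof, $p/(64L^2)=\operatorname{tr}\mathbf V\le Cc^2$, so that $\sqrt{(p+u)/n}\le C\varepsilon$. Theorem 1 and part (a) now give (8). ∎

### Proof of Theorem 3

The assertions of Theorems 3–5 concern tightness or convergence. We may therefore pass to a subsequence along which $\gamma\to\gamma_*\in[0,1/2)$. Put $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$. These vectors are uniform on $S_p$ and independent of the norms.

In each of the cases $\gamma_*=0$ and $\gamma_*>0$ we shall show that, for some $K>1$, the event

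$$\mathcal E=\{K^{-1}\le\sigma_{n\mathbf a}\le K\ \text{and}\ |\mu_{n\mathbf a}|\le K\ \text{for all }\mathbf a\in S_p\}$$

satisfies

$$P(\mathcal E)\to1,\qquad\text{and that}\qquad\Delta_n=O_P(\sqrt\gamma).\tag{A.5}$$

On $\mathcal E$, $N$ is a norm with values in $[1/K,K]$ on $S_p$, and $|r(\mathbf y,\mathbf X)-N(\mathbf y)|\le K\Delta_n$. Hence

$$d_n\le\bar d_n+O_P(n^{-1/2}),\qquad\text{where}\quad\bar d_n^{\,2}=\operatorname{ave}(N(\mathbf u_i)-M_n)^2.$$

So it suffices to prove the theorem with $\bar d_n$ in place of $d_n$.

**The case $\gamma_*=0$.** The density $f$ of $\mathbf a'\mathbf x$ does not depend on $p$ or on $\mathbf a\in S_p$. It is even, and it is positive, decreasing, and smooth on $(0,\infty)$. Thus (7) holds, and Theorem 2(a) gives (A.5). Define

$$G(\mathbf a)=\frac{P_n\{|\mathbf a'\mathbf x|\le1\}-1/2}{2f(1)},\qquad \Xi(\mathbf u)=\sup_{\mathbf a\in S_p}\Big\{G(\mathbf a)-\frac{\|\mathbf a-\mathbf u\|^2}2\Big\}.$$

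By sphericity, $\kappa=E\,\Xi(\mathbf u)$ does not depend on $\mathbf u$. Put $\ell=\gamma\log(1/\gamma)$.

**Lemma 1.** There are $\gamma_0>0$ and $C$, depending only on the distribution of $s$, such that the following hold for $2\le p\le\gamma_0n$.

(i) With probability at least $1-\gamma^p$, $\sup_{\mathbf u\in S_p}|N(\mathbf u)-1-\Xi(\mathbf u)|\le C\ell^{3/4}$.

(ii) $C^{-1}\gamma^{2/3}\le\kappa\le C\gamma^{2/3}$.

Part (ii) is proved in Appendix B. Part (i) is a uniform representation of the type introduced by Bahadur (1966).

To prove (i), use (A.2) with $u=p\log(1/\gamma)$. As in Theorem 2(a), $\Delta_n$ and $\sup|G|$ are then at most $C\sqrt\ell$. Let $|m|$ and $|v-1|$ be at most $C\sqrt\ell$. The slabs $\{|\mathbf a'\mathbf x-m|\le v\}$ and $\{|\mathbf a'\mathbf x|\le1\}$ then differ by sets of probability $O(\sqrt\ell)$. By symmetry, the first slab has probability $1/2+2f(1)(v-1)+O(\ell)$. So (A.2) gives

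$$P_n\{|\mathbf a'\mathbf x-m|\le v\}=\tfrac12+2f(1)\{v-1+G(\mathbf a)\}+O(\ell^{3/4}).$$

Take $m=\mu_{n\mathbf a}$ and $v=1-G(\mathbf a)\pm C'\ell^{3/4}$, with $C'$ large. This shows that $\sigma_{n\mathbf a}=1-G(\mathbf a)+O(\ell^{3/4})$, uniformly in $\mathbf a$. Since $\mathbf a'\mathbf u=1-\|\mathbf a-\mathbf u\|^2/2$,

$$\mathbf a'\mathbf u/\sigma_{n\mathbf a}=1+G(\mathbf a)-\|\mathbf a-\mathbf u\|^2/2+O(\ell^{3/4}+\sqrt\ell\,\|\mathbf a-\mathbf u\|^2).$$

In the suprema defining $N$ and $\Xi$, directions with $\|\mathbf a-\mathbf u\|^2>C\sqrt\ell$ do worse than $\mathbf a=\mathbf u$. This proves (i).

Replacing one observation changes the function $\Xi$ by at most $C/n$, uniformly in its argument. By the Efron–Stein inequality, $\operatorname{var}\Xi(\mathbf u)\le C/n$ for fixed $\mathbf u$. If $\mathbf x_i$ is replaced by an independent copy, then the new sample is independent of $\mathbf u_i$. Hence $E(\Xi(\mathbf u_i)-\kappa)^2\le C/n$ as well. Since $\gamma^p\to0$, Lemma 1(i) yields

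$$M_n=1+\kappa+O_P(n^{-1/2}+\ell^{3/4}),\qquad \bar d_n=O_P(n^{-1/2}+\ell^{3/4}).$$

Now $\ell^{3/4}=o(\gamma^{2/3})$, and $n^{-1/2}=o(\gamma^{2/3})$ exactly when $p^4/n\to\infty$. Lemma 1(ii) completes this case.

**The case $\gamma_*>0$.** We must prove that $P(\mathcal E)\to1$, that $\bar d_n=o_P(1)$, and that $M_n-1$ stays above a positive constant with probability tending to 1.

Write $\mathbf x_i=s_i\mathbf z_i$. Fix $0<\delta<\min(\gamma_*,1/2-\gamma_*)/4$, and choose $0<s_-<s_+$ with $P(s\notin[s_-,s_+])<\delta$. With probability tending to 1, at most $\delta n$ of the $s_i$ lie outside $[s_-,s_+]$, and $\sum(\mathbf a'\mathbf z_i)^2\le4n$ for all $\mathbf a\in S_p$. We work on this event.

Call $i$ *regular for* $\mathbf a$ if $s_i\in[s_-,s_+]$ and $|\mathbf a'\mathbf z_i|\le8$. At most $n/8$ indices are not regular. Hence $|\mu_{n\mathbf a}|\le8s_+$ and $\sigma_{n\mathbf a}\le16s_+$.

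*Step 1: The MAD is bounded below.* Suppose that $\sigma_{n\mathbf a}\le\eta<1$. Then there is a set $J$ of $k=\lceil(1/2-\delta)n\rceil$ indices with $s_i\ge s_-$ and $|\mathbf a'\mathbf z_i-\mu_{n\mathbf a}/s_i|\le\eta/s_-$.

Take an $\eta$-net of $S_p\times[-8s_+,8s_+]$ with at most $(C/\eta)^{p+1}$ points. Some point $(\mathbf a_0,m_0)$ of the net satisfies

$$\sum_{i\in J}(\mathbf a_0'\mathbf z_i-m_0/s_i)^2\le C\eta^2n.$$

Given the $s_i$, and for fixed $\mathbf a_0$, $m_0$, and $J$, this is the event that a normal vector in $\Re^k$ with identity covariance lies in a ball of radius $C\eta\sqrt n$. Its probability is at most $(C\eta)^k$.

For large $n$ we have $k-p-1\ge\delta n$. So the union bound is $2^n(C/\eta)^{p+1}(C\eta)^k\le C^n\eta^{\delta n}$, which tends to 0 for a small fixed $\eta$. This proves (A.5).

*Step 2: One observation has little effect.* Let $\mathbf X^*$ be $\mathbf X$ with $\mathbf x_1$ replaced by an independent copy. Define $N^*$ and $M_n^*$ from $\mathbf X^*$ by (9), and put $\eta_n=\sqrt{\log n/n}$. We claim that with probability tending to 1,

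$$\sup_{\mathbf u\in S_p}|N^*(\mathbf u)-N(\mathbf u)|\le C\eta_n.\tag{A.6}$$

Let $\boldsymbol\Pi$ be the orthogonal projection onto the orthogonal complement of $\{\mathbf x_i:i\ge2,\ s_i>s_+\}$. Its rank is at least $p/2$. Given the $s_i$ and these vectors, the remaining $\boldsymbol\Pi\mathbf z_i$ with $i\ge2$ are iid standard normal in the range of $\boldsymbol\Pi$. So with probability tending to 1, for all distinct $i,j$ among the latter indices,

$$\|\boldsymbol\Pi\mathbf z_j\|^2\ge p/4,\qquad|\mathbf z_i'\boldsymbol\Pi\mathbf z_j|\le3\sqrt{\log n}\,\|\boldsymbol\Pi\mathbf z_j\|.\tag{A.7}$$

Assume (A.7) and $\mathcal E$. Fix any $\mathbf a\in S_p$, and write $\mu=\mu_{n\mathbf a}$ and $\sigma=\sigma_{n\mathbf a}$. There are index sets $I_1,I_2,I_3$, each of size $\lceil n/2\rceil$, on which, respectively,

$$\mathbf a'\mathbf x_i\le\mu,\qquad \mathbf a'\mathbf x_i\ge\mu,\qquad|\mathbf a'\mathbf x_i-\mu|\le\sigma.$$

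From the complement of each set, choose two regular indices other than 1. Let $J$ be the set of chosen indices, so that $|J|\le6$, and put

$$\mathbf a^*=\mathbf a+\sum_{j\in J}(\mu-\mathbf a'\mathbf x_j)\frac{\boldsymbol\Pi\mathbf x_j}{\|\boldsymbol\Pi\mathbf x_j\|^2}.$$

By (A.7), $\|\mathbf a^*-\mathbf a\|\le Cn^{-1/2}$. Also, for $i\ge2$, the value $\mathbf x_i'\mathbf a^*$ is within $C\eta_n$ of $\mu$ if $i\in J$, and within $C\eta_n$ of $\mathbf a'\mathbf x_i$ otherwise. When $s_i>s_+$ it does not move at all.

Each set $(I_l\cup J)\setminus\{1\}$ has more than $n/2$ elements. The cases $l=1,2$ show that the median of the projection of $\mathbf X^*$ on $\mathbf a^*$ is within $C\eta_n$ of $\mu$. The case $l=3$ then shows that its MAD is at most $\sigma+C\eta_n$.

The ratio in (9) is unchanged when $\mathbf a^*$ is rescaled, and $\sigma\ge1/K$. Hence $N^*(\mathbf u)\ge\mathbf a'\mathbf u/\sigma-C\eta_n$ for all $\mathbf u\in S_p$. Take the supremum over $\mathbf a$, and then exchange the roles of the two samples. This gives (A.6).

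*Step 3: Concentration.* The vector $\mathbf u_1$ is independent of $\mathbf X^*$. With probability tending to 1, $N^*$ is $K$-Lipschitz. In that case the Poincaré inequality on the sphere bounds the conditional variance of $N^*(\mathbf u_1)$ by $K^2/(p-1)$.

Thus $N^*(\mathbf u_1)-M_n^*=o_P(1)$, and (A.6) gives $N(\mathbf u_1)-M_n=o_P(1)$. The event $\mathcal E$ is symmetric in the observations, and $N$ is bounded on it. Therefore

$$E\,\bar d_n^{\,2}1_{\mathcal E}=E(N(\mathbf u_1)-M_n)^21_{\mathcal E}\to0.$$

*Step 4: The inflation persists.* By the Poincaré inequality and sphericity, $N(\mathbf e_1)-M_n=o_P(1)$. Take $0<\gamma_1<\min(\gamma_0,\gamma_*)$, and restrict the supremum defining $N(\mathbf e_1)$ to the span of the first $p_1=\lfloor\gamma_1n\rfloor$ coordinates. This gives the corresponding quantity for model A1 in dimension $p_1$. Lemma 1 and the variance bound for $\Xi$ yield

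$$M_n\ge1+C^{-1}\gamma_1^{2/3}-C\{\gamma_1\log(1/\gamma_1)\}^{3/4}-o_P(1).$$

For small $\gamma_1$, the nonrandom part exceeds 1. ∎

### Proof of Theorem 4

By Theorem 3 and a subsequence argument, $d_n$ is both $o_P(1)$ and $O_P(\sqrt\gamma)$. If $p\to\infty$, then $d_n=o_P(\sqrt\gamma)$.

Put $\rho_i=\|\mathbf x_i\|/\sqrt p$. For $k=0,1,2$ and $\lambda\in[1/K,K]$, define

$$\phi_{ki}(\lambda)=\rho_i^kw_0(\lambda\|\mathbf x_i\|/c),\qquad m_k(\lambda)=E\phi_{k1}(\lambda),\qquad q_k(\lambda)=E\phi_{k1}(\lambda)^2.$$

By (3), the $\phi_{ki}$ are uniformly bounded and Lipschitz in $\lambda$. The distributions of $\rho_1$ are tight in $(0,\infty)$, and $w_0>0$. Hence $m_k$ and $q_k$ are bounded away from 0.

*Step 1: Scalar averages.* For an absolutely continuous function $Y$ on $[1/K,K]$,

$$\sup|Y|\le|Y(1)|+\int|Y'|.\tag{A.8}$$

Taking expectations shows that $\operatorname{ave}\phi_{ki}-m_k$ and $\operatorname{ave}\phi_{ki}^2-q_k$ are $O_P(n^{-1/2})$, uniformly in $\lambda$.

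On $\mathcal E$, the numbers $1+r_i/c$, $1+M_n\|\mathbf x_i\|/c$, and $1+\rho_i$ have bounded ratios. So (A.3) gives

$$|w_i\rho_i^k-\phi_{ki}(M_n)|\le C\delta_i.\tag{A.9}$$

The same bound holds with $\rho_i$ replaced by $r_i/(M_n\sqrt p)$ in the first term. With $m_k$ and $q_k$ evaluated at $M_n$, it follows that

$$\operatorname{ave}w_i\rho_i^k=m_k+O_P(d_n+n^{-1/2}),\qquad\tau_1^2=\frac{q_1}{m_0m_2}+o_P(1),\qquad\tau_2^2=\frac{q_2}{m_2^2}+o_P(1).\tag{A.10}$$

*Step 2: Vector and matrix averages.* Let $\Psi_{1i}=\mathbf u_i$ and $\Psi_{2i}=\mathbf u_i\mathbf u_i'-\mathbf I/p$, with the Euclidean and Frobenius inner products. Both are centered, and their squared norms are $1$ and $1-1/p$. For $i\ne j$,

$$E\langle\Psi_{1i},\Psi_{1j}\rangle^2=1/p,\qquad E\langle\Psi_{2i},\Psi_{2j}\rangle^2\le3/p^2.\tag{A.11}$$

For $k=1,2$, the Gram matrix of $\Psi_{k1},\dots,\Psi_{kn}$ has norm $O_P(n/p)$. For $k=1$ this follows from (T3). For $k=2$ it follows by bounding the Frobenius norm of the off-diagonal part through (A.11).

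Define $T_k=\operatorname{ave}w_i\rho_i^k\Psi_{ki}$ and $T_k(\lambda)=\operatorname{ave}\phi_{ki}(\lambda)\Psi_{ki}$. By (A.9) and the bound on the Gram matrices,

$$\|T_k-T_k(M_n)\|_F=O_P(d_n/\sqrt p).$$

Expand $n\|T_k(\lambda)\|_F^2$ into diagonal and off-diagonal terms. The latter are centered and are uncorrelated for distinct unordered pairs. By (A.11), their sum and its derivative in $\lambda$ have second moments $O(1/p)$. Hence (A.8) gives

$$\sup_\lambda\big|n\|T_k(\lambda)\|_F^2-q_k(\lambda)\big|=O_P(p^{-1/2}).$$

Thus $n\|T_k\|_F^2$ is always $O_P(1)$, and it equals $q_k(M_n)+o_P(1)$ if $p\to\infty$.

Now use the identities

$$\mathbf t_n=\frac{\sqrt p\,T_1}{\bar w},\qquad\nu_n=\frac{\operatorname{ave}w_i\rho_i^2}{\bar w}-\frac{\|\mathbf t_n\|^2}p,\qquad\mathbf V_n-\nu_n\mathbf I=\frac{pT_2}{\bar w}-\mathbf t_n\mathbf t_n'+\frac{\|\mathbf t_n\|^2}p\mathbf I.$$

Put $\nu(\lambda)=m_2(\lambda)/m_0(\lambda)$, so that $\nu=\nu(1)$, and let $\mathbf B=\mathbf S_n-\mathbf I$. We obtain

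$$\|\mathbf t_n\|=O_P(\sqrt\gamma),\qquad\|\mathbf B\|_F=O_P(p/\sqrt n),\qquad\nu_n=\nu(M_n)+O_P(d_n+n^{-1/2}).\tag{A.12}$$

If $p\to\infty$, then (A.10) also gives

$$\sqrt{n/p}\,\|\mathbf t_n\|=\tau_1\sqrt{\nu_n}+o_P(1),\qquad\sqrt n\,\|\mathbf B\|_F/p=\tau_2+o_P(1).\tag{A.13}$$

*Step 3: Part (a).* Let $w_i^0=w_0(\|\mathbf x_i\|/c)$. On $\mathcal E$ we have $|r_i-\|\mathbf x_i\||\le K\Delta_n(1+\|\mathbf x_i\|)$, and so $|w_i-w_i^0|\le C\Delta_nh(\rho_i)$. By (A.5) and (T3),

$$\|\operatorname{ave}(w_i-w_i^0)\mathbf x_i\mathbf x_i'\|\le C\Delta_n\|p\operatorname{ave}\mathbf u_i\mathbf u_i'\|=O_P(\sqrt\gamma).$$

Likewise, $\bar w-Ew_1^0=O_P(\sqrt\gamma)$. Applying (T3) to $\sqrt{w_i^0}\,\mathbf x_i$ and using (A.12) proves (a). In particular, $\|\mathbf B\|=O_P(\sqrt\gamma)$.

*Step 4: Parts (b) and (c).* The distribution of the sample is invariant under rotations, and these leave $\nu_n$, $\tau_1$, and $\tau_2$ unchanged. We may therefore rotate $\mathbf a$ and $\mathbf b$ by a common Haar orthogonal matrix, independent of the sample.

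Then $\mathbf a'\mathbf t_n$ is $\|\mathbf t_n\|$ times a coordinate of an independent uniform unit vector. Moreover,

$$\mathbf a'\mathbf B\mathbf b=\alpha_+\mathbf v_+'\mathbf B\mathbf v_+-\alpha_-\mathbf v_-'\mathbf B\mathbf v_-,\qquad\alpha_\pm=(1\pm\mathbf a'\mathbf b)/2,$$

where $(\mathbf v_+,\mathbf v_-)$ is a uniform orthonormal pair independent of $\mathbf B$. Since $\operatorname{tr}\mathbf B=0$, each quadratic form has conditional second moment $2\|\mathbf B\|_F^2/(p(p+2))$. So (b) follows from (A.12).

Now let $p\to\infty$. The location statement in (c) follows from (A.13), because $\mathbf a'\mathbf V_n\mathbf a/\nu_n\to1$ in probability by (b).

For the shape, construct $\mathbf v_\pm$ by Gram–Schmidt from independent standard normal vectors $\mathbf g_\pm$. All bilinear forms of $\mathbf B$ in these two vectors are $O_P(\|\mathbf B\|_F)$. Also $\|\mathbf g_\pm\|^2/p\to1$ and $\mathbf g_+'\mathbf g_-/p\to0$. Hence

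$$p\,\mathbf v_\pm'\mathbf B\mathbf v_\pm=\mathbf g_\pm'\mathbf B\mathbf g_\pm+o_P(\|\mathbf B\|_F).$$

By Step 3 and (A.13), $\|\mathbf B\|/\|\mathbf B\|_F=O_P(p^{-1/2})$. Diagonalize $\mathbf B$ and apply Lindeberg's theorem conditionally. The two variables $\mathbf g_\pm'\mathbf B\mathbf g_\pm/(\sqrt2\|\mathbf B\|_F)$ then converge to independent standard normals. Since $2(\alpha_+^2+\alpha_-^2)=1+(\mathbf a'\mathbf b)^2$, (A.13) gives the result. ∎

### Proof of Theorem 5

(a) The function $\nu(\lambda)$ is Lipschitz, uniformly in $p$. Apply (A.12) and Theorem 3.

(b) Let $\psi(v)=vw_0'(v)/w_0(v)$, using the right derivative. By concavity, $\psi$ is nonincreasing. We have $\psi(0+)=0$, because $w_0'$ is bounded and $w_0(0)>0$. Also $\psi(v)\le-1$ for large $v$, since otherwise $w_0$ would decay too slowly for (3).

Put $\psi_i=\psi(\lambda\|\mathbf x_i\|/c)$. Differentiation gives

$$\lambda\nu'(\lambda)=\frac{E\{\phi_{01}\phi_{02}(\psi_1-\psi_2)(\rho_1^2-\rho_2^2)\}}{2m_0^2}.$$

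The integrand is nonpositive. For a small fixed $\eta$, it is at most $-1/C$ when $\eta<\rho_1<2\eta$ and $1/\eta<\rho_2<2/\eta$. Since $p\to\infty$, $\rho_1$ converges in law to $s$, so the probability of this event is bounded away from 0.

Hence $-C\le\nu'(\lambda)\le-1/C$ on $[1/K,K]$ for large $n$. Theorem 3 and (A.12) now give $\nu-\nu_n\asymp_P\gamma^{2/3}$.

By Theorem 4(b), $\mathbf a'(\mathbf V_n-\mathbf V)\mathbf a=\nu_n-\nu+O_P(n^{-1/2})$. If $p^4/n$ is bounded, then (a) shows that this is $O_P(n^{-1/2})$. Otherwise, along a subsequence, $\sqrt n$ times it tends to $-\infty$ in probability.

(c) Here $E(\rho_1-s)^2$, $\operatorname{var}\rho_1^2$, and $\operatorname{var}w_1^0$ are all $O(1/p)$. Thus

$$\nu-s^2=\operatorname{cov}(w_1^0,\rho_1^2)/Ew_1^0=O(1/p).$$

Put $\xi_i=\rho_i^2-\nu$. Then $Ew_i^0\xi_i=0$, $E\xi_i^2=O(1/p)$, and

$$\bar w(\nu_n-\nu)=\operatorname{ave}w_i^0\xi_i+\operatorname{ave}(w_i-w_i^0)\xi_i+O_P(1/n).$$

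The first average is $O_P((np)^{-1/2})$. For the second we distinguish two cases.

- If $\gamma_*=0$, then by (A.9) and the Cauchy–Schwarz inequality it is $O_P((d_n+|M_n-1|)p^{-1/2})$. By Theorem 3, this is $O_P(n^{-1/2}(p^{-1/2}+\gamma^{1/6}))$.
- If $\gamma_*>0$, then the $w_i-w_i^0$ differ from the bounded number $w_0(M_ns\sqrt p/c)-w_0(s\sqrt p/c)$ by amounts whose root mean square is $o_P(1)$. Since $\operatorname{ave}\xi_i=O_P(1/n)$, the second average is $o_P(p^{-1/2})=o_P(n^{-1/2})$.

So $\nu_n-\nu$ is always $O_P(n^{-1/2})$, and it is $o_P(n^{-1/2})$ if $p\to\infty$. In the latter case $\rho_1\to s$, and (A.10) shows that $\tau_1$ and $\tau_2$ tend to 1 in probability. The limit laws now follow from Theorem 4(c). ∎

## APPENDIX B: THE ORDER OF $\kappa$

Here we prove Lemma 1(ii).

**Upper bound.** Let $\mathbf a,\mathbf b\in S_p$ form an angle $\alpha$. Condition on the length of the projection of $\mathbf x$ on their plane; the direction of that projection is uniform. The complement of the slab $\{|\mathbf a'\mathbf x|\le1\}$ cuts out at most two arcs, which are rotated through $\alpha$ when $\mathbf a$ is replaced by $\mathbf b$. So the symmetric difference of the two slabs has probability at most $2\alpha/\pi\le\|\mathbf a-\mathbf b\|$.

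For $\gamma^{1/3}\le\theta\le4$, let

$$Y(\theta)=\sup\{|G(\mathbf a)-G(\mathbf e_1)|:\mathbf a\in S_p,\ \|\mathbf a-\mathbf e_1\|\le\theta\}.$$

Take $2^{-k}\theta$-nets of this cap with at most $(3\cdot2^k)^p$ points, the net for $k=0$ being $\{\mathbf e_1\}$. Link each point of the $k$th net to a nearest point of the preceding one. By Bernstein's inequality and a union bound, the largest increment of $G$ over these links has $L^2$ norm at most

$$C\{(2^{-k}\theta k\gamma)^{1/2}+k\gamma\}.$$

Stop at the first $k$ with $2^{-k}\theta\le\gamma$, which is $O(\log(1/\gamma))$. The remaining increments involve sets of probability at most $\gamma$. By (A.2), integrated over $u$, their supremum has $L^2$ norm at most $C\ell$. Summing gives

$$\{EY(\theta)^2\}^{1/2}\le C\{\sqrt{\theta\gamma}+\gamma\log^2(1/\gamma)\}\le C\sqrt{\theta\gamma}.$$

Put $\theta_j=2^j\gamma^{1/3}$, and split the sphere into the cap of radius $\theta_0$ and the shells $\theta_{j-1}<\|\mathbf a-\mathbf e_1\|\le\theta_j$. Using $EG(\mathbf e_1)=0$ and $(x-y)_+\le x^2/(4y)$, we obtain

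$$\kappa\le EY(\theta_0)+\sum_{j\ge1}E\big(Y(\theta_j)-\theta_j^2/8\big)_+\le C\gamma^{2/3}+C\sum_{j\ge1}\frac{\gamma}{\theta_j}\le C\gamma^{2/3}.$$

**Lower bound.** We construct a direction that pulls the points near one face of the slab inward. The construction is a form of Hebb's rule for the perceptron.

Let $\theta=\eta\gamma^{1/3}$, with $\eta\in(0,1/2)$ to be chosen, and let $\alpha=\sqrt{1-\theta^2}$. Write $\mathbf z_i=(\zeta_i,\tilde{\mathbf z}_i)$ with $\tilde{\mathbf z}_i\in\Re^{p-1}$. Fix $0<s_-<s_+$ with $P(s_-\le s\le s_+)\ge1/2$, and put

$$J=\{i:s_-\le s_i\le s_+,\ |\alpha s_i\zeta_i-1|\le\theta\},\qquad m=|J|.$$

Then $m$ is binomial, with $n\theta/C\le Em\le Cn\theta$.

Let $\mathbf v$ be the unit vector in the direction of $-\sum_{i\in J}\tilde{\mathbf z}_i$, or a fixed unit vector $\mathbf v_0$ if $m=0$. Put $\hat{\mathbf a}=(\alpha,\theta\mathbf v)$ and $\mathbf a_0=(\alpha,\theta\mathbf v_0)$. Since $\|\hat{\mathbf a}-\mathbf e_1\|^2/2\le\theta^2$ and $EG(\mathbf a_0)=0$,

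$$\kappa\ge E\{G(\hat{\mathbf a})-G(\mathbf a_0)\}-\theta^2.\tag{B.1}$$

Condition on all the pairs $(s_i,\zeta_i)$. For $i\notin J$, the variable $\mathbf v'\tilde{\mathbf z}_i$ is standard normal. Such indices therefore contribute nothing to the expectation in (B.1).

For $i\in J$, the sum of the $\tilde{\mathbf z}_j$ over $J$ is independent of the deviations from their mean. Hence $\mathbf v'\tilde{\mathbf z}_i$ is distributed as

$$-\chi/\sqrt m+\sqrt{1-1/m}\,\zeta,$$

where $\chi^2\sim\chi^2_{p-1}$ and $\zeta\sim\mathcal N(0,1)$ are independent.

Put $y_i=(1-\alpha s_i\zeta_i)/(\theta s_i)$, so that $|y_i|\le1/s_-$. The conditional probability of $\mathbf a_0'\mathbf x_i\le1$ is $\Phi(y_i)$, where $\Phi$ is the standard normal distribution function. That of $\hat{\mathbf a}'\mathbf x_i\le1$ is at least

$$E\Phi(y_i+\chi/\sqrt m)-C/m\ \ge\ \Phi(y_i)+C^{-1}\min(\sqrt{p/m},1)-C/m.$$

The event $\hat{\mathbf a}'\mathbf x_i<-1$ requires $\theta s_+|\mathbf v'\tilde{\mathbf z}_i|\ge1$. By Markov's inequality, its conditional probability is at most $C\theta^2(p/m+1)$.

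Summing over $J$ and taking expectations gives

$$nE\{G(\hat{\mathbf a})-G(\mathbf a_0)\}\ge C^{-1}E\min(\sqrt{pm},m)-C-C\theta^2(p+Em).$$

For fixed $\eta$ and small $\gamma$ we have $Em\ge8p$, and then $P(m\ge Em/2)\ge1/2$ by Chebyshev's inequality. So (B.1) yields

$$\kappa\ge C^{-1}\sqrt{\gamma\theta}-\theta^2-C\gamma=(C^{-1}\sqrt\eta-\eta^2)\gamma^{2/3}-C\gamma,$$

where $C$ does not depend on $\eta$. Choosing first $\eta$ and then $\gamma_0$ small enough completes the proof. ∎
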